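# When can robust additive preferences be explained by swaps? A threshold for smoothed models

Claude

*Autonomous unpublished manuscript*

## Abstract

A necessary preference of an additive utility model can sometimes be explained by a sequence of swaps, each changing at most $k$ criteria. We determine when this is typically possible in a smoothed model. The number $n$ of criteria grows, the scales have a fixed number of levels, and the utility depends linearly on a fixed number of unknown parameters. The criteria have independent increments with bounded densities on a sufficiently wide box, and a positive proportion of them are spread over the whole box.

Let $A$ be the number of cubes of side $n^{-1/2}$ needed to cover the compatible parameters. If $A\le n^{k-3/2-\varepsilon}$, almost every necessary preference has an explanation of linear length. If $A\ge n^{k-3/2+\varepsilon}$, almost none has an explanation of any length. The only exception is that of two-criteria swaps on binary scales, which almost always fail. In this model, each additional criterion per swap saves $(1+o(1))\log_2 n$ elicitation questions, until none are needed.

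## 1 Introduction

A robust recommendation states that an alternative $x$ is at least as good as an alternative $y$ for every utility function compatible with what the decision maker (DM) has said [8]. Such a statement is verified by linear programming, which gives the DM little insight. Building on the even swaps method [10], Belahcene, Labreuche, Maudet, Mousseau and Ouerdane [2] proposed to justify it by a chain from $x$ to $y$ whose steps are necessary preferences involving few criteria.

They showed that, on binary scales, explanations by two-criteria swaps correspond to matchings between the arguments for and against $x$. They also showed that explanations may fail to exist, and that on larger scales they may be arbitrarily long. They asked which conditions on the preferential information ensure that explanations exist, and how their length depends on the scales. They also suggested studying elicitation and explanation together.

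We answer these questions for typical comparisons, in a smoothed model with many criteria and a fixed number of unknown parameters (Assumption 1). One quantity decides the matter: the covering number of the set of compatible parameters at scale $n^{-1/2}$. Its critical value for swaps of order $k$ is $n^{k-3/2}$. Within this model, there are three consequences.

- **Richer scales help.** When the utility is known, two-criteria swaps explain a vanishing proportion of preferences on binary scales. With three levels they explain almost all of them, in about $n/3$ steps.
- **Robustness raises the order.** If the compatible parameters form a fixed convex set of dimension $r\ge1$, the least order that explains almost all necessary preferences is $\lceil r/2\rceil+2$, however narrow the set is.
- **Questions can replace larger swaps.** With $d$ unknown parameters and $k\le(d+3)/2$, order $k$ becomes sufficient after $\left(\frac{d+3}{2}-k+o(1)\right)\log_2 n$ pairwise comparisons, and not before. Order 2 on binary scales is again excepted.

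Section 2 introduces the model and earlier work. Section 3 states the threshold and proves its negative side. Section 4 describes an explanation engine that borrows criteria on which $x$ and $y$ agree. Section 5 uses it to prove the positive side. The two longest proofs are in Appendix A.

## 2 Background notions and literature review

### 2.1 Robust relation with a parametric additive model

There are $n$ criteria with $p\ge2$ levels each, so that $X=\{0,\dots,p-1\}^n$. We write vectors as $v=(v^0,v')\in\mathbb R\times\mathbb R^d$, with maximum norm $|v|$, and set $e=(1,0,\dots,0)$. Fix $\rho>3$ and let
$$K=[1,\rho]\times[-1,1]^d,\qquad \Theta_0=\{\theta\in\mathbb R^d:\|\theta\|_1\le1\},\qquad \langle\theta,v\rangle=v^0+\theta\cdot v'.$$
We write $\pm K$ for $K\cup(-K)$. The *sign* of $v\in\pm K$ is that of $v^0$.

The passage from level $l-1$ to level $l$ on criterion $i$ has an *increment* $w_{i,l}\in K$. It consists of a nominal value and of sensitivities to $d$ unknown parameters. Each $\theta\in\Theta_0$ defines a monotone additive utility
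$$u_\theta(x)=\langle\theta,U(x)\rangle,\qquad U(x)=\sum_i\sum_{1\le l\le x_i}w_{i,l}.$$

The preferential information confines $\theta$ to a nonempty compact convex set $\Theta\subseteq\Theta_0$. The *margin* of a vector is $\mu(v)=\min_{\theta\in\Theta}\langle\theta,v\rangle$. Writing $\Delta=U(x)-U(y)$, the necessary preference relation is
$$\mathcal N=\{(x,y):\mu(\Delta)\ge0\}.$$
It is also a necessary relation in the non-parametric sense of [2, 8], namely the one generated by its own statements.

### 2.2 Explanations based on preference swaps

**Definition 1 (Explanation [2]).** An *explanation of order $k$* of $(x,y)$ is a sequence of alternatives from $x$ to $y$ in which every step belongs to $\mathcal N$, and either is a Pareto dominance or changes at most $k$ criteria. Its *length* is its number of steps. The set of pairs having such an explanation is $\mathcal E_k$, and
$$\varphi_k(\Theta)=|\mathcal E_k|/|\mathcal N|.$$

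**Example 1.** Two flats are compared on location, parking, view and size, and the utility is known. Flat $x=(1,0,0,0)$ has a better location, worth 9. Flat $y=(0,1,1,0)$ has better parking, worth 3, and a better view, worth 2. The single argument for $x$ cannot be matched with both arguments against it. However, if both increments of size are worth 4, then
$$(1,0,0,0)\succsim(0,0,0,2)\succsim(0,1,0,1)\succsim(0,1,1,0)$$
is an explanation of order 2. The criterion on which the flats agree is borrowed to split a large advantage, and is then restored.

### 2.3 The smoothed model

**Assumption 1.** The arrays $(w_{i,1},\dots,w_{i,p-1})$ of different criteria are independent, and each has a density at most $\Lambda$ on $K^{p-1}$. At least $n/\Lambda$ criteria, called *diffuse*, have a density at least $1/\Lambda$ everywhere on $K^{p-1}$.

The densities are otherwise arbitrary and may differ between criteria, as in the model of Beier and Vöcking [4]. Uniform increments are a special case.

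The numbers $p,k,d,\rho,\Lambda$, and $\varepsilon$ below, are fixed while $n\to\infty$. The positive constants $c,C$ may depend on them and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. A *random pair* $(x,y)$ is uniform on $X^2$ and independent of the increments.

### 2.4 Related work

Later work has dealt with missing explanations by changing their format. The cancellation schemes of [3] justify every necessary preference, but finding a shortest justification is NP-complete. On binary scales, the chains of [1] may also contain statements of the DM and swaps that are not necessary. We keep the format of [2].

In the worst case, chains of small exchanges are intractable. Connecting two subsets of equal sum by sum-preserving changes of at most three elements is PSPACE-complete [6]. We know of no earlier threshold theorem for the proportion of explainable preferences.

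Our proofs use several known ideas. For order 2 we combine Hall's theorem with chaining, in the tradition of up-right matching and average-case bin packing [13, 14]. For higher orders we use Kahn's form of the Frankl–Rödl–Pippenger theorem [11], inside a repeated reduction reminiscent of the differencing method [12]. We also use the Steinitz lemma [9], John's ellipsoid theorem [7] and a multivariate Berry–Esseen bound [5].

## 3 Characterization of typically explainable relations

### 3.1 The threshold

The *ambiguity* $A(\Theta)$ is the least number of cubes of side $n^{-1/2}$ that cover $\Theta$. It equals 1 when $d=0$.

**Theorem 1 (Threshold for explanations).** Let $p,k\ge2$, $d\ge0$ and $\varepsilon>0$, and suppose that Assumption 1 holds. There is $\beta>0$ such that, w.o.p. over the increments, the following statements hold simultaneously for all nonempty compact convex $\Theta\subseteq\Theta_0$.

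- **(a)** If $(p,k)\ne(2,2)$ and $A(\Theta)\le n^{k-3/2-\varepsilon}$, then all but a proportion $n^{-\beta}$ of the pairs in $\mathcal N$ have an explanation of order $k$ and length $O(n)$. For $k=2$, their shortest explanations have length $(1+o(1))\frac{p-1}{2p}\,n$.
- **(b)** If $A(\Theta)\ge n^{k-3/2+\varepsilon}$, then $\varphi_k(\Theta)\le n^{-\beta}$.
- **(c)** If $A(\Theta)\ge\varepsilon\, n^{k-3/2}$, then $\varphi_k(\Theta)\le1-\beta$.
- **(d)** If $p=k=2$, then $\varphi_2(\Theta)=O(n^{-1/2})$.

Because the theorem is uniform in $\Theta$, the information may be elicited adaptively, with full knowledge of the increments.

The exponent has a simple origin. A typical comparison has margin about $\sqrt n$ and needs about $n$ swaps, so each swap may lose only about $n^{-1/2}$. A criterion takes part in about $n^{k-1}$ candidate swaps. Each of them is necessary, with so small a loss, with probability about $n^{-1/2}/A(\Theta)$. The difficult part is to show that an abundance of such swaps suffices to reach $y$ exactly.

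In the proofs we may assume $\varepsilon<1/2$, and we set
$$\gamma=\frac{\varepsilon}{100\,kp\,(d+1)}.$$

### 3.2 Rounding the compatible set to a box

A *box* is a set $Q=\{\theta_Q+\sum_j s_j\omega_jq_j:|s_j|\le1\}$, where $(q_j)$ is an orthonormal basis of $\mathbb R^d$ and the $\omega_j$ are powers of two. We use the coordinates
$$\ell(v)=\langle\theta_Q,v\rangle,\qquad b_j(v)=q_j\cdot v',$$
which preserve volume. Put
$$\|v\|_Q=\max_{\theta\in Q}|\langle\theta,v\rangle|=|\ell(v)|+\sum_j\omega_j|b_j(v)|.$$

A vector is *valid* if $\ell(v)\ge\sum_j\omega_j|b_j(v)|$, that is, if it is nonnegative for all $\theta\in Q$. Valid vectors form a convex cone and satisfy $\|v\|_Q\le2\ell(v)$. For $0<t\le1$, define
$$R(t)=\prod_j\max(1,\omega_j/t),\qquad B_t=\{v:0\le\ell(v)<t,\ \ 0\le b_j(v)<\min(1,t/\omega_j)\ \forall j\}.$$
Then $\operatorname{vol}B_t=t/R(t)$, and
$$v\text{ is valid whenever }\ell(v)\ge dt\text{ and }|b_j(v)|\le t/\omega_j\text{ for all }j.\tag{1}$$

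**Lemma 1 (Reduction to boxes).** There is a deterministic family of $n^{O(1)}$ uniformly bounded boxes with the following property. For every $\Theta$, there are a box $Q\supseteq\Theta$ in the family and a point $\theta^*\in\Theta$ such that $A(\Theta)\asymp R(n^{-1/2})$ and
$$\langle\theta^*,v\rangle\ge c\|v\|_Q-C|v|/n\quad\text{whenever }\mu(v)\ge0.\tag{2}$$

*Proof.* The case $d=0$ is immediate. Otherwise, let $\Theta^+$ be the $1/n$-neighbourhood of $\Theta$. John's theorem gives an ellipsoid inside $\Theta^+$ whose dilation by $d$ contains $\Theta^+$. Take the box circumscribed about its dilation by $2d$. Round the half-widths up to powers of two, and round the centre and the basis to fixed $n^{-2}$-nets.

All half-widths are at least $1/n$. Hence the resulting box $Q$ contains $\Theta$, and a concentric copy of $Q$ shrunk by a constant factor lies in $\Theta^+$. This gives the estimate of $A(\Theta)$.

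If $\mu(v)\ge0$, then $\langle\theta,v\rangle\ge-C|v|/n$ on the smaller box. Thus $\ell(v)\ge c\sum_j\omega_j|b_j(v)|-C|v|/n$. Any $\theta^*\in\Theta$ within $1/n$ of $\theta_Q$ then satisfies (2). ∎

**Lemma 2 (Margins of random pairs).** W.o.p. over the increments, the following statements hold for all $\Theta$.

1. For each fixed $a>0$, a proportion at least $c(a)>0$ of all pairs satisfy $\mu(\Delta)\ge0$ and $|\Delta|<a\sqrt n$.
2. For $s\ge1$, a proportion $O(s/\sqrt n)$ of all pairs satisfy $0\le\mu(\Delta)<s$.

*Proof.* By Hoeffding's inequality, applied to the diffuse criteria, w.o.p.
$$\sum_iw_{i,1}w_{i,1}^{\mathsf T}\succeq cnI.\tag{3}$$
Given the increments, $\Delta$ is then a sum of independent bounded centred vectors, with covariance between $cnI$ and $CnI$. By [5], the probability that such a sum lies in a convex set is within $O(n^{-1/2})$ of that for a Gaussian vector $Z$ with the same covariance.

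The convex cone $\{\mu\ge0\}$ contains $\{v^0\ge|v'|\}$, which proves the first claim. The set $\{\mu\ge s\}$ is its translate by $se$. Given $Z'$, the event $0\le\mu(Z)<s$ confines $Z^0$ to an interval of length $s$, and $Z^0$ has conditional variance at least $cn$. This proves the second claim. ∎

Two further facts will be used repeatedly. First, a random pair w.o.p. differs on at least $n/3$ criteria and satisfies $|\Delta|\le\sqrt n\log n$. Second, suppose that a property holds w.o.p. jointly over the increments and the pair. By Markov's inequality, w.o.p. over the increments it then fails for at most a proportion $1/n$ of all pairs.

### 3.3 Preferences without explanation

An *exchange* specifies at most $k$ criteria, with an initial level and a different final level on each. Its *vector* is the resulting decrease of $U$.

**Lemma 3 (Unavoidable loss).** There is $c>0$ such that the following holds w.o.p. for a random pair. For every $\Theta$, and every power of two $t\in[n^{-2/3},1]$ for which its box satisfies $t/R(t)\le cn^{1-k}$,
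$$(x,y)\in\mathcal E_k\ \Longrightarrow\ |\Delta|\ge cnt.$$

*Proof.* Fix $Q$ and $t$. Call an exchange *cheap* if its vector satisfies $\|v\|_Q\le t$. There are $O(n^k)$ exchanges. Conditionally on all criteria except one that it involves, an exchange is cheap with probability at most $Ct/R(t)$, because its vector is bounded and has bounded density.

Suppose that the cheap exchanges together involve at least $n/4$ criteria. Then some $r=\lceil n/(4k)\rceil$ of them can be ordered so that each involves a criterion absent from the earlier ones. For small $c$, this has probability at most
$$\binom{Cn^k}{r}\left(\frac{Ct}{R(t)}\right)^r\le\left(\frac{C'n^{k-1}t}{R(t)}\right)^r\le2^{-r}.$$
A union bound excludes this event for all $Q$ and $t$.

Now take an explanation, and split its dominance steps into changes of one criterion. At least $n/12$ criteria must change and belong to no cheap exchange. Hence at least $n/(12k)$ steps are not cheap. By (2), each of them decreases $u_{\theta^*}$ by $\Omega(t)$, and no step increases it. Therefore $2|\Delta|\ge\langle\theta^*,\Delta\rangle=\Omega(nt)$. ∎

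*Proof of Theorem 1(b)–(d).* For (b), take $t\asymp n^{-1/2+\gamma}$. Then $R(t)\ge cn^{-d\gamma}R(n^{-1/2})$, so Lemma 3 applies. It requires $|\Delta|\ge cn^{1/2+\gamma}$, which w.o.p. fails. By Lemma 2, $\mathcal N$ contains a constant proportion of all pairs, and (b) follows.

For (c), take $t\asymp an^{-1/2}$ with $a$ a small constant. Lemma 3 applies because $R(t)\ge R(n^{-1/2})$. By Lemma 2, a constant proportion of pairs lie in $\mathcal N$ and have $|\Delta|<cnt$.

For (d), choose $\theta\in\Theta$ and sort the criteria by decreasing weight $\langle\theta,w_{i,1}\rangle$. Almost surely, whatever $\theta$ is, these weights are positive. Moreover no $d+2$ of them are equal, since no $d+2$ increments lie on an affine hyperplane.

For any $s$, a step of order 2 or a dominance cannot increase the number of criteria that have weight at least $s$ and are at level 1. Thus, if $(x,y)\in\mathcal E_2$, all partial sums of $x_i-y_i$ in the sorted order are at least $-(d+1)$. For a random pair these sums form a lazy symmetric random walk. By the reflection principle, the event has probability $O(n^{-1/2})$. ∎

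## 4 Explanation engine

A *move* changes one criterion by one level. Its vector lies in $K$ for a drop and in $-K$ for a rise. The *pending moves* of an alternative $z$ are those which lead each $z_i$ directly to $y_i$. Their vectors sum to $U(z)-U(y)$.

The engine places each pending move in a swap of its own. The other places in the swaps are filled by borrowed criteria, each of which is moved in one swap and restored in another.

### 4.1 Networks of swaps

Let $h=\min\{1/2,(\rho-3)/4\}$ and $K_a=[1+a,\rho-a]\times[-1+a,1-a]^d$.

**Definition 2 (Network).** A *network of order $k$* for $s_1,\dots,s_m\in\pm K$ is a set of nodes, each with $k$ slots carrying vectors. There are $m$ distinct nodes called *roots*, and the $i$-th root has one slot carrying $s_i$. All other slots carry vectors of $\pm K_{h/4}$ and are paired into *links*. The two slots of a link carry opposite vectors and belong to distinct nodes, which are not both roots.

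A node stands for a swap, and a link for a borrowed criterion.

**Theorem 2 (Equal sharing of the margin).** Let $k\ge3$ and $m\ge1$, with $(k-1)m$ even. Let $s_1,\dots,s_m\in\pm K$ have sum $\Sigma$. They admit a network of order $k$ with $\nu$ nodes, where $m\le\nu\le Cm$, in which the vectors at every node sum to $\sigma=\Sigma/\nu$, and $|\sigma|\le h/8$.

If $k=3$ and $|s_i^0|\ge(\rho+1)/2$, the two other slots of the $i$-th root have the sign opposite to that of $s_i$.

*Proof.* Every $v\in K$ is a sum of two vectors of $\pm K_h$:
$$v=\begin{cases}v/2+v/2&\text{if }v^0\ge(\rho+1)/2,\\ (v^0+1+h,\;v'/2)+(-1-h,\;v'/2)&\text{otherwise.}\end{cases}$$
By symmetry and repetition, every $v\in\pm K$ is a sum of $j$ such vectors, for each $j\ge2$. Put $g=(1+h)e$. Then $g,2g,3g\in K_h$. Also, for every $a\in K_{h/2}$, one of $a+g$ and $a-g$ lies in $K_{h/2}$.

*Terminal nodes.* Complete each $s_i$ to a root by $k-1$ vectors of $\pm K_h$ that sum to $-s_i$. Call *free* every slot other than those carrying the $s_i$.

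Next consider the zero-sum tuple $(2g,-g,-g)$ if $k$ is odd, or $(3g,-g,-g,-g)$ if $k$ is even, and pad it to length $k$ with pairs $(g,-g)$. Adding $O(m)$ nodes carrying this tuple or its negative makes positive and negative free slots equally numerous. For even $k$ this uses the parity assumption. Call the $\nu_0$ nodes built so far *terminal*.

Pair each positive free slot with a negative one. Each pair will be joined by a line of $S$ gadgets of two nodes each, where $S$ is a large constant. This fixes the number $G\ge Sm$ of gadgets, and hence $\nu=\nu_0+2G$ and $\sigma=O(1/S)$. Add $\sigma$ to one free slot of each terminal node. The free slots now carry vectors of $\pm K_{h/2}$.

*Gadgets.* Let $a,\tilde a\in K_{h/2}$, let $b,\tilde b$ be within $h/8$ of $g$, and suppose that
$$(\tilde a-a)+(\tilde b-b)=2\sigma.\tag{4}$$
We build two nodes, each of sum $\sigma$, whose unlinked slots carry $-a,\tilde a,-b,\tilde b$.

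- If $a+g\in K_{h/2}$, the first node receives $-a$, $-b$ and $k-2$ vectors summing to $a+b+\sigma$.
- Otherwise it receives $-a$, $\tilde b$ and $k-2$ vectors summing to $a-\tilde b+\sigma$.

In either case the prescribed sum lies in $K_{h/4}$, so these $k-2$ vectors can be taken in $\pm K_{h/4}$. The second node receives their opposites, linked to them, and the two remaining vectors. Its sum is $\sigma$ by (4).

*Assembly.* Consider paired terminal slots carrying $a_0$ and $-a_S$, and put $a_j=a_0+j(a_S-a_0)/S$. The $j$-th gadget of their line has $(a,\tilde a)=(a_{j-1},a_j)$, and consecutive slots along the line are linked.

The free terminal slots sum to $\nu_0\sigma-\Sigma$. Hence the differences $\tilde a-a$, over all gadgets, sum to $\Sigma-\nu_0\sigma=2G\sigma$. The $G$ vectors $2\sigma-(\tilde a-a)$ therefore sum to zero, and each has norm $O(1/S)$.

The Steinitz lemma [9] states that vectors of norm at most $r$ in $\mathbb R^{d+1}$ with sum zero can be ordered so that all partial sums have norm at most $(d+1)r$. Order the gadgets in this way. For each gadget, let $b$ and $\tilde b$ be $g$ plus the partial sums before and after it. For large $S$ these are within $h/8$ of $g$, and (4) holds. Finally, link the slot $\tilde b$ of each gadget to the slot $-b$ of the next one, cyclically. ∎

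### 4.2 Completing an explanation

Put $\eta=n^{-2\gamma}$. A *rich reserve* is a set of criteria on which $z$ and $y$ agree, with the following property. For every level and every point of $K^{p-1}$, at least $n^{3/4}$ of its criteria stand at that level and have increments within $\eta$ of that point.

**Lemma 4 (Completion).** Suppose that $z$ has $m=O(n^{1/2+\gamma})$ pending moves, that there is a rich reserve, and that $\mu(U(z)-U(y))\ge C\eta m$ for a large enough constant $C$. Then $(z,y)$ has an explanation of order 3 and length $O(m)$.

The order can be taken to be 2 if $p\ge3$ and every pending drop satisfies $v^0\ge1+n^{-\gamma}$.

*Proof.* Apply Theorem 2 with $k=3$ to the pending moves. For large $C$ we have $\mu(\sigma)\ge20\eta$. Order the nodes so that the pending moves of each criterion occur in their natural order.

Assign to each link its own reserve criterion, chosen to have a move within $\eta$ of the vector in the earlier slot. Make this move at the earlier node and undo it at the later one. Each node now changes three distinct criteria. Since $|\langle\theta,v\rangle|\le2|v|$, its margin is at least $14\eta$. The sequence ends at $y$.

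For order 2, we simulate each of these swaps as in Example 1. Its three vectors have a small sum, so two of them, $v_1$ and $v_2$, have one sign and $v_3$ has the other. For $i=1,2$, the vector $-v_i+2\eta e$ lies in $\pm K$. This is clear for a borrowed criterion. For a pending drop it follows from the hypothesis, and for a pending rise from the last statement of Theorem 2.

Choose an unassigned reserve criterion with two successive moves $f_1,f_2$ such that $|f_i+v_i-2\eta e|\le\eta$. Perform $v_1$ together with $f_1$, and then $v_2$ together with $f_2$. Finally perform $v_3$ while restoring this criterion. For every $\theta\in\Theta$, each of the first two steps loses between $0$ and $4\eta$. The third therefore loses at least $6\eta$, and all three belong to $\mathcal N$. ∎

## 5 Properties of explanations below the threshold

### 5.1 Existence and length

Lemma 4 cannot be applied directly to $x$, because $\eta n$ is much larger than $\sqrt n$. We first remove most pending moves at a much smaller cost.

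A criterion is *neutral* if $x_i=y_i$. W.o.p. there are $\Omega(n)$ neutral diffuse criteria. Split them by index into three nearly equal parts: two *pools* and a *reserve*. Their levels are independent and uniform. Since $n\eta^{(d+1)(p-1)}\ge n^{0.9}$, Chernoff's bound on a grid of mesh at most $\eta$ shows that the reserve is rich w.o.p.

**Theorem 3 (Removal of most pending moves).** Suppose that Assumption 1 holds, and let $Q$ be a box of Lemma 1 with $R(n^{-1/2})=O(n^{k-3/2-\varepsilon})$. W.o.p., for a random pair, there is a sequence of $O(n)$ valid exchanges and dominance steps from $x$ to some $z$ such that:

- the reserve is untouched;
- $z$ has $O(n^{1/2+\gamma})$ pending moves;
- $\|U(x)-U(z)\|_Q\le n^{1/2-\gamma\varepsilon/3}$.

If $k=2$, the sequence has at most $|\{i:x_i<y_i\}|+1$ steps, and every pending drop of $z$ satisfies $v^0\ge1+n^{-\gamma}$.

The proof is in Appendix A. For $k=2$, we match arguments for $x$ with slightly weaker arguments against it. For $k\ge3$, we use the network of Theorem 2 only as a statistical template. We draw borrowed criteria whose moves are distributed like its links, and regroup them into swaps by nearly perfect hypergraph matchings. This leaves a small fraction of the pending moves, and we repeat.

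*Proof of Theorem 1(a).* By a union bound, Theorem 3 holds for all the relevant boxes at once. Take $\Theta$, its box $Q$, and a pair for which Theorem 3 holds and the reserve is rich. The steps from $x$ to $z$ belong to $\mathcal N$, since $\Theta\subseteq Q$.

If $\mu(\Delta)\ge2n^{1/2-\gamma\varepsilon/3}$, then
$$\mu(U(z)-U(y))\ge n^{1/2-\gamma\varepsilon/3}\gg\eta\,n^{1/2+\gamma}.$$
Lemma 4 completes the explanation in $O(n^{1/2+\gamma})$ further steps. By Lemma 2, the excluded pairs form a proportion $O(n^{-\gamma\varepsilon/3})$ of $\mathcal N$.

For $k=2$, a step of an explanation raises at most one criterion. Hence at least $|\{i:x_i<y_i\}|$ steps are needed. Our explanation has only $o(n)$ more, and this number is w.o.p. $(1+o(1))\frac{p-1}{2p}n$. ∎

### 5.2 Consequences

Assumption 1 remains in force, and the statements below hold w.o.p. over the increments.

**Corollary 1 (Order needed for a fixed compatible set).** Let $\Theta$ be a fixed compact convex set of affine dimension $r$, and let $(p,k)\ne(2,2)$. Then $\varphi_k(\Theta)$ tends to 1 if $k>(r+3)/2$, and to 0 if $k<(r+3)/2$. It stays bounded away from 1 if $k=(r+3)/2$.

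*Proof.* Apply Theorem 1 with $A(\Theta)\asymp n^{r/2}$. ∎

The case $d=0$ also applies to the non-parametric setting of [2]. Suppose that $p\ge3$ and that the DM states only the two-criteria swaps she accepts. Then almost all of her true preferences are necessary consequences of these statements, and have explanations of order 2 with fewer than $n/2$ steps.

**Corollary 2 (Elicitation against order).** Let $2\le k\le(d+3)/2$ and $(p,k)\ne(2,2)$, and put
$$q^*=\left(\frac{d+3}{2}-k\right)\log_2n.$$
An analyst who knows the increments asks the DM to choose between pairs of alternatives. Let $\Theta\subseteq\Theta_0$ be the set of parameters compatible with the answers, read as weak preferences. For every $\varepsilon>0$:

1. Some strategy asks at most $q^*+\varepsilon\log_2n+O(1)$ questions and achieves $\varphi_k(\Theta)=1-o(1)$, whatever the true parameter.
2. If the true parameter is uniform on $\Theta_0$, every strategy asking at most $q^*-\varepsilon\log_2n$ questions has $\varphi_k(\Theta)=o(1)$ with probability $1-o(1)$.

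*Proof.* By (3), $\sum_i|\xi\cdot w_{i,1}|\ge cn$ for all unit vectors $\xi$. Hence every vector of norm at most $cn$ equals $\sum_i\lambda_iw_{i,1}$ for some $\lambda\in[-1,1]^n$. An extreme solution has at most $d+1$ fractional coordinates. Rounding them shows that the vector is within $O(1)$ of some $U(x)-U(y)$.

One question can therefore compare any coordinate $\theta_j$ with any threshold in $[-1,1]$, up to $O(1/n)$. Take $\varepsilon<1/2$ and $a=((d+3)/2-k+\varepsilon)/d$, so that $a<1/2$. Bisect each coordinate $\lceil a\log_2n\rceil$ times. Then $A(\Theta)=O(n^{d(1/2-a)})=O(n^{k-3/2-\varepsilon})$, and Theorem 1(a) applies with $\varepsilon/2$.

Conversely, $q$ questions have at most $2^q$ outcomes. With probability $1-O(1/\log n)$, the resulting set therefore has volume at least $2^{-q}/\log n$. Then $A(\Theta)\ge n^{d/2}\operatorname{vol}\Theta\ge n^{k-3/2+\varepsilon}/\log n$, and Theorem 1(b) applies with $\varepsilon/2$. ∎

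## 6 Conclusion

In the smoothed model, the typical obstacle to an explanation is the margin lost in making every step robust. The covering number of the compatible set measures this loss. Once the loss is small enough, criteria on which the two alternatives agree remove the other obstacles, and linear length suffices. Two-criteria swaps on binary scales are the one case where this fails, because a binary criterion cannot split an advantage.

The results are asymptotic in $n$. They concern uniformly chosen pairs and a fixed number of unknown parameters, and we have not optimized the constants. Three questions remain open: the exact behaviour of $\varphi_k$ when $A(\Theta)=n^{k-3/2+o(1)}$, the case where $d$ grows with $n$, and the number of criteria at which the threshold becomes visible in practice.

## A Proofs

We prove Theorem 3. Fix $Q$ and condition on the set of neutral criteria. We first note that
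$$\operatorname{vol}B_t=t/R(t)\ge c\,t^{2k-2-\varepsilon}\qquad\text{for }n^{-1/2-2\gamma}\le t\le1.\tag{5}$$
For $t\ge n^{-1/2}$, this follows by interpolation, since $\log R$ is convex in $\log t$ and $R(1)=O(1)$. For smaller $t$, it follows from $R(t)\le n^{2d\gamma}R(n^{-1/2})=O(n^{k-3/2-\varepsilon/2})$.

### A.1 Swaps of order 2

For each non-neutral criterion $i$, let $g_i$ be the sum of the increments between $x_i$ and $y_i$. Call $i$ a *pro* if $x_i>y_i$, and a *con* otherwise. Given the increments and the unordered pairs $\{x_i,y_i\}$, these labels are independent and fair. A pro $i$ and a con $j$ form a valid exchange when $g_i-g_j$ is valid.

*Groups.* The non-neutral criteria having an increment with $w^0<1+n^{-\gamma}$ form one *exceptional* group. Divide the others into $O(n^\gamma)$ groups, according to the interval of length $n^{-\gamma}$ that contains $\ell(g_i)$. The densities are bounded, so w.o.p. every group has $O(n^{1-\gamma})$ members.

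*Cells.* Let $t_0\asymp n^{-1/2-\gamma}$ be a power of two. For each power of two $t\in[t_0,1]$, tile space by translates of $B_t$, called *$t$-cells*. These tilings are nested. Let $\Omega$ be a bounded rectangular union of 1-cells that contains all possible values of the $g_i$.

By (5), $\operatorname{vol}B_{t_0}\ge n^{-1+\varepsilon/4}$. Hence w.o.p. every $t_0$-cell, and therefore every $t$-cell, contains $O(n\operatorname{vol}B_t)$ of the $g_i$. From now on only the labels are random.

*Upper sets.* Call a set $Y$ *upper* if it is closed under addition of valid vectors. Let $Y_t$ be the union of the $t$-cells of $\Omega$ that meet $Y$.

The $t$-cells of $\Omega$ form $O(R(t))$ columns in the direction $e$. In each column, $Y_t$ consists of all cells above some height. By (1), all but the lowest $d+1$ of these cells lie inside $Y$. Consequently:

- $Y_t\setminus Y$ contains $O(nt)$ points;
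- as $Y$ varies, $Y_t$ takes at most $\exp(O(R(t)\log n))$ values.

Fix a group. The *imbalance* of a set is the number of pros minus the number of cons of the group whose $g_i$ lies in it. The set $Y_{2t}\setminus Y_t$ is contained in $Y_{2t}\setminus Y$, so it holds $O(n\min(t,n^{-\gamma}))$ members of the group. By Hoeffding's inequality and a union bound, w.o.p. its imbalance is, for all $Y$ and $t$,
$$O\left(\sqrt{n\min(t,n^{-\gamma})\,R(t)}\,\log n\right)=O(n^{1/2-\gamma\varepsilon/2}\log n).$$
Here we used $R(t)=O(t^{\varepsilon-1})$, which is (5) for $k=2$. The same bound holds for $Y_1$, and $Y_{t_0}\setminus Y$ contains only $O(n^{1/2-\gamma})$ points. Summing over the scales, every upper set has absolute imbalance at most
$$\Gamma=Cn^{1/2-\gamma\varepsilon/2}\log^2n.$$

*Matching.* Take any set of cons in the group. The pros that form a valid exchange with one of them are exactly the pros in the upper set that these cons generate. Hall's condition therefore holds with deficiency at most $\Gamma$. Some matching misses at most $\Gamma$ cons, and hence at most $2\Gamma$ pros, since the whole space is an upper set.

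Perform the matched exchanges in all groups. Then lower the unmatched exceptional pros to their levels in $y$, in one dominance step. There remain $O(n^\gamma\Gamma)=O(n^{1/2+\gamma})$ pending moves. The claims on the pending drops and on the number of steps hold by construction.

*Loss.* Consider a group with $\ell(g_i)\in[s,s+n^{-\gamma})$. The total $\ell$-value of its exchanges is the signed sum of $\ell(g_i)-s$ over its matched members. Over all its members, this signed sum is w.o.p. $O(n^{-\gamma}\Gamma)$, by Hoeffding's inequality. The unmatched members contribute at most $3n^{-\gamma}\Gamma$ in absolute value.

The same argument, without the factor $n^{-\gamma}$, gives $O(\Gamma)$ for the exceptional group. The dominance step has norm $O(\Gamma)$. Since $\|v\|_Q\le2\ell(v)$ for valid $v$, we obtain $\|U(x)-U(z)\|_Q=O(\Gamma)$, which is at most $n^{1/2-\gamma\varepsilon/3}$ for large $n$. ∎

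### A.2 Swaps of order $k\ge3$

In a weighted hypergraph, the *degree* of a set of vertices is the total weight of the edges that contain it.

**Kahn's theorem [11].** For all $k$ and $\delta>0$ there is $\alpha>0$ with the following property. Suppose that a $k$-uniform hypergraph has nonnegative edge weights of total $W$, with all vertex degrees at most 1 and all pair degrees at most $\alpha$. Then it has a matching with at least $(1-\delta)W$ edges.

For $n^{1/2+\gamma}\le m\le pn$, put
$$t=m^{-1/2-\gamma},\qquad B'=\frac{1}{\log n}B_t,\qquad V=\operatorname{vol}B',\qquad M=C(n^\gamma+nV).$$
Tile space by copies of $B'$ and apply Chernoff's bound. W.o.p., for all $m$,
$$\text{every translate of }B'\text{ contains at most }M\text{ of the vectors }\pm w_{i,l}.\tag{6}$$
By (5), $m^{k-1}V\ge c\,m^{\varepsilon/2-2k\gamma}/\log^{d+1}n\ge n^{\varepsilon/5}$. Since $k\ge3$, it follows that
$$\frac{M}{m^{k-1}V}=O(n^{\gamma-\varepsilon/5}+n^{-2\gamma})=o(1).\tag{7}$$

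**Lemma 5 (One round).** There is a constant $C$ such that the following holds for every fixed $\delta\in(0,1)$. Fix a set of criteria with $m$ pending moves, where $n^{1/2+\gamma}\le m\le pn$. Suppose that the vectors of these moves obey the bound in (6) and have sum $\Sigma$. Fix a valid vector $\zeta$ with $|\Sigma-\zeta|\le m/\log n$. Take $Cm$ neutral diffuse criteria, independent of these data.

Then w.o.p., whichever $s$ of the neutral criteria are declared unavailable, there is a sequence of at most $Cm$ valid exchanges that avoids them and such that:

- its total $\ell$-value is at most $C(\ell(\zeta)+m^{1/2-\gamma})$;
- it leaves at most $C(\delta m+s)$ pending moves on the criteria concerned.

*Proof.* If $m$ is odd, set aside the last pending move of one criterion. Take the network of Theorem 2 for the remaining moves. It has $\nu\asymp m$ nodes, each of sum $\sigma$.

*Step 1: layers and classes.* Put the root of the $j$-th pending move of a criterion in layer $j$. Place the other nodes greedily in $k+1$ further layers, so that linked nodes lie in different layers.

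Number the slots of each node. The *class* of a link records the layer and the slot number at each of its two ends. There are $O(1)$ classes, and the links at any one node have distinct classes. The *value* of a link is the vector at its earlier end.

*Step 2: a distribution at each node.* A node $v$ has $j\in\{k-1,k\}$ linked slots, and $j\ge2$. Take independent vectors $Z_1,\dots,Z_j$ uniform on $[0,h/8]^{d+1}$, and an independent $Y$ uniform on $B'$. Add $Z_i-Z_{i+1}$ to the $i$-th linked slot, with indices modulo $j$. To the last linked slot, also add
$$\xi=\zeta/\nu-\sigma+dt\,e+Y.$$
We have $|\xi|=O(1/\log n)$, so all slot vectors remain in $\pm K$. Their sum is now
$$\zeta/\nu+dt\,e+Y.\tag{8}$$
This vector is valid by (1), and its $\ell$-value is at most $\ell(\zeta)/\nu+(d+1)t$.

Let $F_v$ be the joint density of the $j$ perturbed vectors, with the sign reversed at each slot that is the later end of its link. Let $\psi$ be the density of $Z_1-Z_2$, which is bounded, symmetric and Lipschitz. Then:

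- **(F1)** The marginal of $F_v$ for a link of value $a$ is $\psi(\cdot-a)+O(1/\log n)$, uniformly.
- **(F2)** Every proper marginal of $F_v$ is bounded by a constant, because any $j-1$ of the cyclic differences have bounded joint density.
- **(F3)** $F_v\le C/V$, because the last vector contains the independent summand $Y$.

*Step 3: borrowed criteria.* For a class $\chi$ with $|\chi|$ links, define the following function on $\pm K$, where the sum runs over the values $a$ of these links:
$$\lambda_\chi=\sum_a\psi(\cdot-a)+\frac{\lceil\delta m\rceil}{\operatorname{vol}(\pm K)}.$$
Its integral is $N_\chi=|\chi|+\lceil\delta m\rceil$, and $c\delta m\le\lambda_\chi\le Cm$.

Each neutral diffuse criterion offers one move: a drop if it stands at the top level, and a rise otherwise. The vector of this move has a density $f\ge c$ on $\pm K$. Examine new criteria for each class in turn, and accept a criterion with vector $a$ with probability $\lambda_\chi(a)/(C'mf(a))$, where $C'$ is a large constant. The overall acceptance probability is $N_\chi/(C'm)$. Hence w.o.p. $2C'm$ trials give $N_\chi$ accepted criteria.

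Call these criteria the *tokens* of class $\chi$, and call their vectors their *values*. The values are independent, with density $\lambda_\chi/N_\chi$. A token is scheduled to make its move in the earlier layer of its class, and to undo it in the later layer.

*Step 4: the hypergraph of a layer.* Fix a layer, and let $\nu_1$ be its number of nodes. The vertices of its hypergraph are the pending moves and the tokens scheduled in this layer. There are $k\nu_1+O(\delta m)$ of them.

A $k$-set $E$ *fits* a node if it consists of one token from each class at that node, together with the node's pending move if the node is a root. Give $E$ the weight
$$\tau(E)=\sum_{v:\ E\text{ fits }v}\frac{F_v(a_1,\dots,a_j)}{\lambda_{\chi_1}(a_1)\cdots\lambda_{\chi_j}(a_j)},$$
where the $a_i$ and $\chi_i$ are the values and classes of its tokens. The edges are the sets of positive weight. Each edge is an exchange whose vector has the form (8). Each node contributes 1 to the expected total weight, which is therefore $\nu_1$.

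Now fix a set $J$ of vertices and the values of its tokens. Integrating out any other token cancels its factor $\lambda_\chi$. Thus a node contributes to the expected degree of $J$ the corresponding marginal of $F_v$, divided by the factors $\lambda_\chi$ of the tokens in $J$.

A single pending move therefore has expected degree 1. A single token has expected degree at most 1, by (F1), because the constant term of $\lambda_\chi$ absorbs the total error $O(m/\log n)$.

For $|J|\ge2$, we claim that the expected degree is at most some $\kappa=o(1)$, uniformly in the values. There are four kinds of contribution, in which the constants may depend on $\delta$.

- If $J$ contains a pending move, only its root contributes. By (F2) and (F3), the contribution is $O(1/m)$ or $O(1/(m^{k-1}V))$.
- If $J$ consists of tokens, the nodes with more than $|J|$ linked slots contribute $O(m^{1-|J|})$, by (F2).
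- If $J$ consists of $k$ tokens, the nodes that it fits contribute $O(m/(m^kV))$, by (F3).
- If $J$ consists of $k-1$ tokens, a root contributes only when its pending move lies in a translate of $B'$ determined by $J$. By (6) and (F3), the roots contribute $O(M/(m^{k-1}V))$.

The claim follows from (7).

*Step 5: a nearly perfect matching.* Fix a $k$-set $E$ and the values of its tokens. The edges that meet $E$ in at least two vertices have expected total weight at most $2^k\kappa$.

For $u\in E$, consider the total weight of the edges that meet $E$ only in $u$. Its mean is at most 1. Two such edges have independent weights unless they share a second vertex. Conditioning on the first edge and applying the claim shows that the variance is at most $2^k\kappa$.

Let $\alpha$ be given by Kahn's theorem. By the inequalities of Markov and Chebyshev, with conditional probability $1-o(1)$ every vertex of $E$ has degree at most $1+\delta$, and every pair in $E$ has degree at most $\alpha$. Deleting the edges for which this fails therefore removes expected weight $o(\nu_1)$. Divide the remaining weights by $1+\delta$ and apply Kahn's theorem. A largest matching has expected size at least $(1-3\delta)\nu_1$.

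Changing the value of one token changes this size by at most 1, and there are $O(m)$ tokens. By the bounded differences inequality, w.o.p. every layer has a matching that covers all but $O(\delta m)$ of its vertices. The implied constant does not depend on $\delta$.

*Step 6: execution.* Process the layers in order. Call a criterion *spoiled* if it is unavailable or has missed one of its scheduled moves. In each layer, perform the edges of the matching that contain no spoiled criterion.

A criterion occurs at most once in a layer. So if $s'$ criteria are spoiled before a layer, at most $ks'+O(\delta m)$ are spoiled after it. There are $O(1)$ layers, and hence $O(s+\delta m)$ spoiled criteria at the end. Every other criterion ends at its level in $y$, apart from the one move possibly set aside.

We have performed $O(\nu)$ exchanges of the form (8), and their total $\ell$-value is $O(\ell(\zeta)+mt)$. ∎

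*Proof of Theorem 3 for $k\ge3$.* None of the constants below depends on $\delta$.

*First stage.* Split the non-neutral criteria by index into a constant number of nearly equal batches, small enough for the first pool to supply Lemma 5 for any one batch. By Hoeffding's inequality, w.o.p. the pending moves of each batch have sum $O(\sqrt n\log n)$. We may therefore take $\zeta=0$.

Each batch is independent of the pool, so w.o.p. the conclusion of Lemma 5 holds for every batch with this same pool. Process the batches in turn, and declare unavailable the pool criteria left displaced by earlier batches. After $O(n)$ exchanges, at most $C\delta n$ moves are pending. The accumulated vector $L=U(x)-U(z)$ is valid, with $\ell(L)=O(n^{1/2-\gamma})$.

*Later rounds.* As long as $m>n^{1/2+\gamma}$ moves are pending, apply Lemma 5 to all of them. Use criteria of the second pool that have not yet been examined, and take
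$$\zeta=2\ell(L)\,e-L.$$
This vector has the same $\ell$-coordinate as $L$ and the opposite $b_j$-coordinates, so it is valid. The pending moves sum to $\Sigma=\Delta-L$, and hence
$$\Sigma-\zeta=\Delta-2\ell(L)\,e.$$
As long as $\ell(L)\le\sqrt n$, this has norm $O(\sqrt n\log n)\le m/\log n$, as the lemma requires.

Each round multiplies $m$ by at most $C\delta$, and multiplies $\ell(L)+n^{1/2-\gamma}$ by at most $C$. There are at most $\log n/\log(1/(C\delta))$ rounds. Choose the constant $\delta$ so small that $C$ raised to this power is at most $n^{\gamma/2}$. Then $\ell(L)=O(n^{1/2-\gamma/2})$ throughout.

The values of $m$ decrease geometrically, so the later rounds use $O(\delta n)$ criteria and exchanges in all. For small $\delta$ the second pool suffices. At the end, at most $n^{1/2+\gamma}$ moves are pending, the reserve is untouched, and
$$\|U(x)-U(z)\|_Q\le2\ell(L)\le n^{1/2-\gamma\varepsilon/3}.\qquad∎$$
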